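\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,fullpage}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Optimal Logarithmic Individual Regret with Constant Fairness Regret
in Stochastic Online Fisher Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textbf{Problem Definition:} In each of $T$ periods, $N$ buyers with private random values divide fixed budgets among $M$ restocked items. For i.i.d.\ values, Yang, Lee, Chen and Lin (2024) state that online proportional response has fairness regret at most $\log MN$ and individual regret $\mathcal O(\sqrt T)$. We ask how small these regrets can be at the same time.
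\textbf{Methodology/results:} We give a decentralized rule, \emph{audited proportional response}, whose fairness regret is at most $\log\min\{M,N\}$ on every input sequence. Under i.i.d.\ input, every buyer has regret $\mathcal O(\log T)$ if the market is nondegenerate, which holds for almost all mean log-values, and $\mathcal O(\sqrt T)$ otherwise. No strategy, even a centralized one, improves on the order $\log T$. The constants depend on the market, and we prove that this is unavoidable. We also show that online proportional response itself can have linear individual regret, so the $\mathcal O(\sqrt T)$ bound stated for it does not hold.
\textbf{Managerial implications:} Reacting fully to current values helps the aggregate objective, but it can harm some buyer permanently. Buyers can protect both objectives by reacting mostly to averaged values, and prices alone suffice to coordinate them.
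\end{abstract}

\section{Introduction}
A Fisher market sells divisible items to buyers with fixed budgets. Its equilibrium maximizes the Nash social welfare \cite{EG} and is a standard target for fair and efficient allocation. When values are constant, buyers can reach this target without reporting them, by repeatedly bidding on each item in proportion to the utility it has just delivered \cite{Zhang,BDX}.

Values are seldom constant. The worth of an advertising slot or of a server changes daily, and each day's supply must be allocated at once. Yang, Lee, Chen and Lin \cite{YLCL} model this by a market that is restocked in every period and whose values are random. Their \emph{online proportional response} applies the classical update to the current values. Their main result \cite[Theorem 4.1]{YLCL} states that, under i.i.d.\ input, the fairness regret $\F$ and the regret $\R_i$ of each buyer satisfy
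\begin{equation}\label{old}
\F\le\log MN,\qquad \R_i\le(\overline v/\underline p)\sqrt{2T\log MN},
\end{equation}
where $\overline v$ bounds the values from above and $\underline p$ bounds the equilibrium prices from below.

These two goals are in tension. The constant bound on $\F$ comes from reacting strongly to current values. The same reaction keeps prices fluctuating, and in general some buyer pays for the fluctuation. This paper resolves the tension and improves both bounds in \eqref{old}.

\subsection{Main Contributions}
\textbf{A decentralized rule with a public surplus.} We show that online proportional response beats its fairness guarantee by a surplus that can be read from the prices (Lemma~\ref{surplus}). Our buyers spend this surplus on periods in which they respond to averaged values. Each buyer audits her share of the cost privately. Bids are the only messages, and each budget is spent exactly in each period.

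\smallskip\noindent\textbf{Logarithmic individual regret.} Under i.i.d.\ input, with arbitrary correlation among buyers and items, we obtain $|\R_i|=\mathcal O(\log T)$ in nondegenerate markets and $\mathcal O(\sqrt T)$ in all markets (Theorem~\ref{main}). The fairness regret is at most $\log\min\{M,N\}$, even on adversarial input (Theorem~\ref{adv}).

\smallskip\noindent\textbf{Lower bounds.} The order $\log T$ is optimal (Theorem~\ref{lower}). The second inequality in \eqref{old} fails for online proportional response, whose individual regret is $\Omega(T)$ in a fixed nondegenerate market (Proposition~\ref{linear}). Moreover, no strategy has a sublinear bound that depends only on $M,N,\overline v,\underline p$ and $T$ (Proposition~\ref{nonuniform}). Market-dependent constants such as ours are therefore necessary.

\subsection{Related Work}
\paragraph{Distributed algorithms for Fisher markets.} Birnbaum, Devanur and Xiao \cite{BDX} identified proportional response with mirror descent on Shmyrev's program \cite{Sh}. The online form of their argument, which holds on every input sequence, is due to \cite{YLCL}. That paper is the closest to ours, and we take the model and the metrics from it. Cheung, Hoefer and Nakhe \cite{CHN} use contraction to track moving equilibria, and we use a local version of this idea. We know of no earlier logarithmic bound on individual regret in the present model.

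\paragraph{Online Fisher markets and fair allocation.} The PACE dynamics \cite{GKP,YLGK} sell arriving items by first-price auctions and have $\widetilde{\mathcal O}(\sqrt T)$ additive fairness errors. Their benchmark adapts to the realized values, and spending is not fixed in each period, so those results are not directly comparable to ours. Balseiro and Xia \cite{BX} obtain bounded regret in aggregate welfare for a planner who knows the distribution. Jalota and Ye \cite{JY} study posted prices for arriving buyers.

\paragraph{Online learning algorithms.} Using the credit earned by a safe policy to run a second policy is the principle of conservative bandits \cite{WSLS}; see also the switching rule of \cite{FF}. Signalling through actions is familiar from multiplayer bandits \cite{BP}. We borrow both devices. What is new is a credit and an audit that buyers can compute without sharing values, together with their analysis.

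\subsection{Notations}
The norm $\|\cdot\|$ and the inner product are Euclidean, also for matrices. Logarithms, exponentials and quotients act entrywise. Row $i$ of a matrix $b$ is $b_i$, and $\mathbf 1_j$ is the $j$th unit vector. A vector in $\mathbb R^M$ that is added to an $N\times M$ matrix is added to each row. For probability vectors or matrices, $D(a,b)=\ip{a}{\log(a/b)}$ is the Kullback--Leibler divergence. Pinsker's inequality states that $D(a,b)\ge\frac12\|a-b\|_1^2$.

\section{Preliminaries}
\subsection{Static (Offline) Linear Fisher Markets}
Let $N,M\ge2$, and let the budgets $B_i>0$ sum to one. The set of bids is
$K=\{b\in\mathbb R_+^{N\times M}:\sum_jb_{ij}=B_i\text{ for all }i\}$.
The trading post sets the prices $p_j(b)=\sum_ib_{ij}$ and allocates $x_{ij}(b)=b_{ij}/p_j(b)$. An item without bids is not allocated. For a matrix $w$ of log-values, the Shmyrev objective is
\begin{equation}\label{phi}
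\varphi(b,w)=-\ip bw+\sum_jp_j(b)\log p_j(b)=\ip{b}{\log q-w}+D(p(b),q),
\end{equation}
where the second form holds for every positive probability vector $q$.

Fix log-values $\ell$ and values $v=e^\ell$. An equilibrium exists, and its price vector $p^*$ is unique and positive \cite{EG}. Define
\[
\beta_i=\max_j\frac{v_{ij}}{p_j^*},\qquad u_i^*=B_i\beta_i,\qquad
\Delta_{ij}=\log\frac{\beta_ip_j^*}{v_{ij}}\ge0,\qquad G=\{(i,j):\Delta_{ij}=0\}.
\]
The equilibrium bids are the matrices $b^*\in K$ supported on $G$ with $p(b^*)=p^*$, and the equilibrium allocations are the matrices $x^*=x(b^*)$. Taking $q=p^*$ in \eqref{phi} gives the objective gap
\begin{equation}\label{gap}
\Gamma(b):=\varphi(b,\ell)-\varphi(b^*,\ell)=\ip b\Delta+D(p(b),p^*).
\end{equation}

\begin{definition}[Nondegeneracy]
The market is \emph{nondegenerate} if the bipartite graph $G$ is a forest and $b^*$, which is then unique, is positive on every edge of $G$.
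\end{definition}
The following standard fact is proved in Appendix~\ref{appA} for completeness.
\begin{proposition}\label{generic}
For any budgets, the market is nondegenerate for Lebesgue-almost every $\ell$.
\end{proposition}

\subsection{Online Linear Fisher Markets}
In period $t$, buyer $i$ observes her values $v_{i,t}$ and then bids $b_{i,t}$, with $b_t\in K$. The prices are $p_t=p(b_t)$, the allocation is $x_t=x(b_t)$, and her utility is $u_{i,t}=\ip{v_{i,t}}{x_{i,t}}$. A strategy is \emph{admissible} if her bid depends only on her own values up to period $t$, her earlier bids and allocations, and earlier prices.

As in \cite{YLCL}, all values lie in an interval $[\underline v,\overline v]$ with $\underline v>0$. We write $\ell_t=\log v_t$. The buyers share a bound $\Lambda\ge\log(\overline v/\underline v)$, and we put $L=\Lambda+\log M$. The remark in Section~\ref{secadv} covers the case where no such bound is known.

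\section{Audited Proportional Response for Online Fisher Markets}\label{secalg}
We first sharpen the analysis of online proportional response, then present the algorithm and the metrics. The proofs are in Appendix~\ref{appB}.

\subsection{Warm Up: Online Proportional Response}
Let $b^\circ_{ij}=B_i/M$ be the uniform bids. The proportional response to log-values $w$ is
\[
\PR(b,w)_{ij}=B_i\,\frac{e^{w_{ij}}x_{ij}(b)}{\sum_{j'}e^{w_{ij'}}x_{ij'}(b)}.
\]
Buyer $i$ can compute row $i$ by herself. The algorithm of \cite{YLCL} is $b_t=\PR(b_{t-1},\ell_t)$. The next lemma is the one-step inequality of \cite{BDX,YLCL}, with its last term retained.

\begin{lemma}\label{step}
Let $a,b\in K$ with $b>0$, and let $b'=\PR(b,w)$. Then
\[
\varphi(b',w)-\varphi(a,w)\le D(a,b)-D(a,b')-D(p(a),p(b)).
\]
\end{lemma}

\begin{lemma}\label{surplus}
Let $z_0=b^\circ$ and $z_m=\PR(z_{m-1},w_m)$ for arbitrary $w_m$. Define the \emph{surplus} by $S_0=0$ and
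\begin{equation}\label{S}
S_n=\min_q\sum_{m=1}^nD(q,p(z_m))=-n\log\sum_j\Big(\prod_{m=1}^np_j(z_m)\Big)^{1/n},
\end{equation}
where $q$ ranges over probability vectors. Then $S_n$ is nondecreasing, and for all $a\in K$,
\[
\sum_{m=1}^n\big[\varphi(z_m,w_m)-\varphi(a,w_m)\big]\le\log\min\{M,N\}-S_n.
\]
\end{lemma}
The surplus measures how much the prices have fluctuated, and every buyer can compute it.

\subsection{Audited Proportional Response}
The buyers maintain two bid matrices. The matrix $z$ responds to current values and is used in \emph{responsive periods}. The matrix $y$ responds to averaged values and is used in \emph{blocks} of two periods. A block is \emph{accepted} if nobody objects to it and \emph{rejected} otherwise.

Let $\mathcal C$ be the set of periods in the accepted blocks completed so far. The \emph{account} of buyer $i$ at a reference price $q$ is
\begin{equation}\label{account}
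A_i(q)=\max_j\sum_{t\in\mathcal C}\Big[\ip{b_{i,t}/B_i-\mathbf 1_j}{\log q-\ell_{i,t}}+D(p_t,q)\Big],
\end{equation}
and it is zero if $\mathcal C$ is empty. We use two reference prices: the latest price $q^{\rm last}$ and the average price $q^{\rm avg}$ over $\mathcal C$. The first is accurate in nondegenerate markets, and the second is adequate in all markets.

\begin{algorithm}[ht]
\DontPrintSemicolon
Set $z_i=y_i=b_i^\circ$, $S=0$ and $\mathcal C=\emptyset$.\;
\For{phase $k=1,2,\dots$}{
 \While{$S<3\cdot2^kL$}{
  Observe $\ell_{i,t}$, set $z_i\leftarrow\PR(z,\ell_t)_i$, and bid $z_i$ for one period.\;
  Update $S$ by \eqref{S}, using the prices of all responsive periods so far.\;
 }
 \Repeat{the block is rejected}{
  Let $q=q^{\rm last}$ if $k$ is odd and $q=q^{\rm avg}$ if $k$ is even.\;
  \eIf{$A_i(q)\le2^kL$}{bid $y_i$ in both periods of the block.\;}
  {object: bid $B_i$ on item 1 in the first period and $B_i$ on item 2 in the second.\;}
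  \If{item 1 had the same price in both periods}{
   the block is accepted: add its periods to $\mathcal C$ and set
   $y_i\leftarrow\PR\big(y,\frac1{|\mathcal C|}\sum_{t\in\mathcal C}\ell_t\big)_i$.\;
  }
 }
}
\caption{Audited proportional response for buyer $i$}\label{alg}
\end{algorithm}

Within a block, the price of item 1 falls by exactly the total budget of the objectors. All buyers therefore agree on whether the block was accepted, and Algorithm~\ref{alg} is admissible. It does not use $T$. With running sums, each buyer needs $\mathcal O(M)$ memory and $\mathcal O(M)$ operations per period.

\subsection{Assumptions and Performance Metrics}
\begin{assumption}[Stationary input]\label{iid}
The matrices $v_1,v_2,\dots$ are i.i.d., with a distribution unknown to the buyers.
\end{assumption}
Let $\ell=\E\ell_t$. Since $\E\varphi(b,\ell_t)=\varphi(b,\ell)$ for fixed $b$, the benchmark of \cite{YLCL} is an equilibrium $(b^*,x^*,p^*)$ of the static market with log-values $\ell$. Nondegeneracy always refers to this market. The \emph{fairness regret} and the \emph{individual buyer's regret} are
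\[
\F=\E\sum_{t=1}^T\big[\varphi(b_t,\ell_t)-\varphi(b^*,\ell_t)\big],\qquad
\R_i=\E\sum_{t=1}^T\ip{v_{i,t}}{x_i^*-x_{i,t}}.
\]
We also consider the \emph{mean-market fairness regret} $\overline\F=\E\sum_{t=1}^T\Gamma(b_t)$. The quantities $\F$ and $\overline\F$ are identified in \cite{YLCL}, where the proof bounds $\F$ and then uses the bound for $\overline\F$ to control $\R_i$. They differ when $b_t$ depends on $v_t$, so we bound them separately.

\section{Stationary Input}\label{secmain}
The following is our main result. Its proof is in Appendix~\ref{appC}.

\begin{theorem}\label{main}
Under Assumption~\ref{iid}, let all buyers follow Algorithm~\ref{alg}. Put $r_T=\log T$ if the market is nondegenerate and $r_T=\sqrt T$ otherwise. There is a constant $C$, depending only on the budgets, the distribution and $\Lambda$, such that for every $T\ge2$,
\[
\F\le\log\min\{M,N\},\qquad\overline\F\le Cr_T,
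\]
and, for some equilibrium allocation $x^*$,
\[
|\R_i|\le Cr_T\quad\text{for every buyer }i.
\]
\end{theorem}
In a nondegenerate market $x^*$ is unique. If it is not unique, the choice may depend on $T$. Some choice is then necessary, because the buyers' favorite equilibria may jointly promise more utility than is available, as for the distribution $P_0$ in Appendix~\ref{appE}.

In a nondegenerate market, the bids $y$ typically have error of order $t^{-1/2}$, so adding up absolute errors would give only $\sqrt T$. We show instead that the first-order errors cancel in expectation, because the bids record the cumulative log-prices. We also show that the accounts grow only logarithmically. This limits the surplus that the buyers must earn, and hence the price fluctuation in responsive periods.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{main},
\[
\frac1T\sum_{t=1}^T\E\|p_t-p^*\|_1^2\le\frac{Cr_T}T
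\qquad\text{and}\qquad
\Big\|\frac1T\sum_{t=1}^T\E x_t-x^*\Big\|\le\frac{Cr_T}T.
\]
\end{corollary}

\section{Non-stationary Input}\label{secadv}
The fairness guarantee needs no probabilistic assumption. The proofs for this section are in Appendix~\ref{appD}.

\begin{theorem}\label{adv}
For every sequence of values in $[\underline v,\overline v]$ and every $T$, Algorithm~\ref{alg} satisfies
\[
\sum_{t=1}^T\varphi(b_t,\ell_t)-\min_{a\in K}\sum_{t=1}^T\varphi(a,\ell_t)\le\log\min\{M,N\}.
\]
\end{theorem}
In particular, the bound on $\F$ holds for the corrupted, ergodic and periodic inputs of \cite{YLCL}. A logarithmic dependence on the size of the market is necessary.

\begin{proposition}\label{dim}
Let $N=M$, with equal budgets. For every admissible strategy there are deterministic values in $[1,\sqrt M]$ for which $\F\ge\frac14\log M-\log2$ at $T=1$.
\end{proposition}

\noindent\textbf{Remark.} Suppose the buyers use an arbitrary common number $L'>0$ in place of $L$. The same proof adds only the constant $\max_{k\ge1}(2(k+1)L-2^{k+1}L')_+$ to the bound in Theorem~\ref{adv}. The bounds on $\overline\F$ and $\R_i$ remain valid, with $C$ depending on $L'$.

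\section{Examples and Lower Bounds}\label{seclow}
For $\theta\in[\frac14,\frac34]$, let $\mathcal I_\theta$ be the market with three buyers of budget $\frac13$, two items, and values
\[
v_t=\begin{pmatrix}9+s_t&1\\1&10\\10+s_t&10\end{pmatrix},\qquad s_t\sim\mathrm{Bernoulli}(\theta)\text{ independently}.
\]
Here $p_1^*=1.1^\theta/(1+1.1^\theta)\in[\frac12,\frac{11}{21}]$. Buyer 1 strictly prefers item 1, buyer 2 strictly prefers item 2, and buyer 3 spends $p_j^*-\frac13>0$ on each item $j$. Thus $\mathcal I_\theta$ is nondegenerate. In this market some buyer pays for every price error. The proofs are in Appendix~\ref{appE}.

\begin{lemma}\label{pay}
In $\mathcal I_\theta$, every bidding strategy satisfies
$\min\{\max_i\R_i,\overline\F\}\ge\frac29\sum_{t=1}^T\E(p_{1,t}-p_1^*)^2$.
\end{lemma}

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ with the following property. For every $T\ge2$ and every online strategy that does not know $\theta$, even a centralized and randomized one, some $\mathcal I_\theta$ has $\min\{\max_i\R_i,\overline\F\}\ge c\log T$. If the strategy does not depend on $T$, this holds for one fixed $\theta$ and infinitely many $T$.
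\end{theorem}

\begin{proposition}\label{linear}
In $\mathcal I_{1/2}$, online proportional response started from uniform bids has $\max_i\R_i=\Omega(T)$ and $\overline\F=\Omega(T)$.
\end{proposition}

\begin{proposition}\label{nonuniform}
For every $T$ and every online strategy that does not know the distribution, there is a nondegenerate i.i.d.\ market with $N=M=2$, equal budgets, values in $[\frac12,2]$ and $p^*=(\frac12,\frac12)$ in which $\max_i\R_i\ge T/16$.
\end{proposition}

\section{Conclusions and Future Works}
Constant fairness regret is compatible with individual regret of the optimal order $\log T$ in almost every stochastic Fisher market, with no communication other than bids. We have not determined the best rate in a fixed degenerate market, or the sharp dependence of $C$ on the distance to degeneracy. Individual regret under dependent input also remains open. Finally, like \cite{YLCL}, we assume that buyers follow the prescribed rule, and we leave their incentives to future work.

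\begin{thebibliography}{99}\small
\bibitem{BX} S. Balseiro and S. Xia. Uniformly bounded regret in dynamic fair allocation. arXiv:2205.12447, 2022.
\bibitem{BDX} B. Birnbaum, N. Devanur and L. Xiao. Distributed algorithms via gradient descent for Fisher markets. EC, 2011.
\bibitem{BP} E. Boursier and V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. NeurIPS, 2019.
\bibitem{CHN} Y. K. Cheung, M. Hoefer and P. Nakhe. Tracing equilibrium in dynamic markets via distributed adaptation. AAMAS, 2019.
\bibitem{FF} S. de Rooij, T. van Erven, P. Gr\"unwald and W. Koolen. Follow the leader if you can, hedge if you must. JMLR 15, 2014.
\bibitem{EG} E. Eisenberg and D. Gale. Consensus of subjective probabilities: the pari-mutuel method. Ann. Math. Statist. 30, 1959.
\bibitem{GKP} Y. Gao, C. Kroer and A. Peysakhovich. Online market equilibrium with application to fair division. NeurIPS, 2021.
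\bibitem{Hof} A. Hoffman. On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49, 1952.
\bibitem{JY} D. Jalota and Y. Ye. Stochastic online Fisher markets: static pricing limits and adaptive enhancements. arXiv:2205.00825, 2022.
\bibitem{Sh} V. Shmyrev. An algorithm for finding equilibrium in the linear exchange model with fixed budgets. J. Appl. Ind. Math. 3, 2009.
\bibitem{WSLS} Y. Wu, R. Shariff, T. Lattimore and C. Szepesv\'ari. Conservative bandits. ICML, 2016.
\bibitem{YLCL} Y. Yang, Y.-C. Lee, P.-A. Chen and C.-C. Lin. Robustness of online proportional response in stochastic online Fisher markets: a decentralized approach. arXiv:2406.00160, June 2024.
\bibitem{YLGK} Z. Yang, L. Liao, Y. Gao and C. Kroer. Online fair allocation with best-of-many-worlds guarantees. arXiv:2408.02403, 2024.
\bibitem{Zhang} L. Zhang. Proportional response dynamics in the Fisher market. Theoret. Comput. Sci. 412, 2011.
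\end{thebibliography}

\appendix
\section{Preliminaries}\label{appA}
In the appendices, $C$ and $c$ denote positive constants that may change from line to line. They may depend on the budgets, the distribution and $\Lambda$, but not on time. We write $p(h)$ for the column sums of any matrix $h$, and $V$ for the space of $N\times M$ matrices with zero row sums.

\subsection{Proof of Proposition~\ref{generic}}
If $G$ has a cycle, the alternating sum of $\ell$ along it vanishes, so $\ell$ lies in one of finitely many hyperplanes. Now let $G$ be a forest with an edge $(i,j)$ such that $b^*_{ij}=0$, and delete this edge. Each remaining tree contains a buyer and an item, its prices sum to its budgets, and its price ratios are fixed by the entries of $\ell$ on its edges. Hence $\ell_{ij}=\log(\beta_ip_j^*)$ is a smooth function of the other entries of $\ell$. There are finitely many choices of the forest and the edge, and each gives a null set. \qed

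\subsection{An Error Bound}
\begin{lemma}\label{eb}
In a nondegenerate market, all $h\in V$ and $b\in K$ satisfy
\[
\|h\|\le C\Big(\|p(h)\|+\sum_{(i,j)\notin G}|h_{ij}|\Big),\qquad
\sum_{(i,j)\notin G}b_{ij}\le C\Gamma(b),\qquad
\|b-b^*\|^2\le C\Gamma(b).
\]
\end{lemma}
\begin{proof}
A matrix supported on a forest with zero row and column sums is zero, as one sees by removing leaves. The right side of the first inequality is therefore a norm on $V$, which proves that inequality. The second follows from \eqref{gap}. For the third, take $h=b-b^*$ and use Pinsker's inequality and $\sum_{(i,j)\notin G}b_{ij}\le1$.
\end{proof}

\section{Proofs in Section~\ref{secalg}}\label{appB}
\subsection{Proof of Lemma~\ref{step}}
The matrices $\log(b'/b)$ and $w-\log p(b)$ differ by a constant in each row, and $a-b'\in V$. Hence
\[
\ip{b'-a}{\log p(b)-w}=\ip{a-b'}{\log(b'/b)}=D(a,b)-D(a,b')-D(b',b).
\]
By \eqref{phi} with $q=p(b)$, the difference $\varphi(b',w)-\varphi(a,w)$ equals this quantity plus $D(p(b'),p(b))-D(p(a),p(b))$. Finally, $D(p(b'),p(b))\le D(b',b)$ by the log-sum inequality. \qed

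\subsection{Proof of Lemma~\ref{surplus}}
The minimizer in \eqref{S} is the normalized geometric mean of the price vectors, which gives the closed form. Monotonicity follows from $D\ge0$. Summing Lemma~\ref{step} and using $D(a,z_n)\ge D(p(a),p(z_n))$ bounds the regret by
\[
D(a,b^\circ)-D(p(a),p(b^\circ))-\sum_{m=1}^nD(p(a),p(z_m))
\le\sum_{i,j}a_{ij}\log\frac{a_{ij}}{B_i\,p_j(a)}-S_n.
\]
Since $a_{ij}\le B_i$, the last sum is at most the entropy of $p(a)$, hence at most $\log M$. Since $a_{ij}\le p_j(a)$, it is likewise at most $\log N$. \qed

\section{Proofs in Section~\ref{secmain}}\label{appC}
\subsection{The Two Runs}
Whether a period is responsive, lies in an accepted block, or lies in a rejected block is determined by the values of earlier periods. We may therefore generate the input from three independent infinite i.i.d.\ lists, one for each kind of period, always reading the next unused entry.

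Let $\ell+\zeta_m$ be the $m$th log-value matrix of the first list. Let $\ell+\xi_m$ be the average of the log-value matrices number $2m-1$ and $2m$ of the second. Write $\bar\zeta_m$ and $\bar\xi_m$ for the averages of the first $m$ terms. With $z_0=y_0=b^\circ$, define for all $m\ge1$
\[
z_m=\PR(z_{m-1},\ell+\zeta_m),\qquad y_m=\PR(y_{m-1},\ell+\bar\xi_m).
\]
The $m$th responsive period uses $z_m$, and the $m$th accepted block uses $y_{m-1}$.

Write $T=\nu+2\nu'+\nu''$, where $\nu$ counts the responsive periods, $\nu'$ the completed accepted blocks, and $\nu''$ the remaining periods. Let $\E_{m-1}$ denote expectation given $\zeta_1,\dots,\zeta_{m-1}$ and the other two lists. These data determine the event $\{m\le\nu\}$. Thus, in the expectation of a sum over $m\le\nu$, we may replace the $m$th term by its $\E_{m-1}$-expectation.

A \emph{run} $\omega_m=\PR(\omega_{m-1},\ell+\epsilon_m)$ means either of the two sequences. For a run, put
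\[
p_m=p(\omega_m),\quad\delta_m=\log\frac{p_m}{p^*},\quad
\Pi_n=\sum_{m=0}^{n-1}\delta_m,\quad E_n=\sum_{m=1}^n\epsilon_m,\quad
\rho_n=\sum_{m=0}^n\Gamma(\omega_m).
\]
A superscript $y$ or $z$ specifies the run, and sums over $m<n$ start at $m=0$.

For log-values in the allowed range, $\PR(b,w)_{ij}\ge e^{-\Lambda}B_ix_{ij}(b)/M$. Hence all prices in a run are at least
$\pi:=\min\{e^{-\Lambda}\min_iB_i/M,\ \min_jp_j^*\}$, and $|\log(\omega_{ij,m}/\omega_{ij,m-1})|\le\Lambda+\log(1/\pi)$. Iterating the update shows that, within each row,
\begin{equation}\label{closed}
\omega_{ij,n}\ \propto\ \exp(-n\Delta_{ij}+E_{ij,n}-\Pi_{j,n}).
\end{equation}
Taylor's theorem, \eqref{gap} and Pinsker's inequality give
\begin{equation}\label{taylor}
\Big|p_j^*\Pi_{j,n}-\sum_{m<n}(p_{j,m}-p_j^*)\Big|\le C\rho_n.
\end{equation}
We also have
\begin{equation}\label{noise}
\E\|\bar\zeta_m\|^2+\E\|\bar\xi_m\|^2\le C/m,\qquad\E\max_{m\le T}\|E_m\|\le C\sqrt T.
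\end{equation}
The last bound follows from Doob's inequality for $z$ and from the triangle inequality for $y$.

\subsection{Cumulative Price Errors}
\begin{lemma}\label{allprices}
In every market, each run satisfies $\|\Pi_n\|\le C(\log T+\max_{m\le T}\|E_m\|+\rho_n)$ for all $n\le T$.
\end{lemma}
\begin{proof}
Let $H=\log T+2\max_{m\le T}\|E_m\|+2\log(1/\pi)$ and $\kappa=H/\pi$. For a set $J$ of items, write $p^*(J)=\sum_{j\in J}p_j^*$, and similarly $p_m(J)$. Define
\[
\Psi_m=\max_J\Big[\sum_{j\in J}p_j^*\Pi_{j,m}-\kappa\,p^*(J)(1-p^*(J))\Big],
\]
so that $\Psi_0=0$. Let $m<T$ and let $J$ attain $\Psi_{m+1}$. We claim that $p_m(J)\le p^*(J)+M/T$.

This is clear if $J$ or its complement is empty. Otherwise take $j\in J$ and $j'\notin J$, and put $s=p^*(J)$. Comparing $J$ with $J\setminus\{j\}$ and with $J\cup\{j'\}$ gives
\[
\Pi_{j,m+1}\ge\kappa(1-2s+p_j^*),\qquad\Pi_{j',m+1}\le\kappa(1-2s-p_{j'}^*).
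\]
The entries of $\delta_m$ are at most $\log(1/\pi)$ in absolute value, so $\Pi_{j,m}-\Pi_{j',m}\ge\log T+2\|E_m\|$. By \eqref{closed}, a buyer $i$ who has an edge of $G$ to an item outside $J$ bids at most $B_i/T$ on each item of $J$. All other buyers spend their whole budgets inside $J$ at equilibrium, so their budgets total at most $p^*(J)$. This proves the claim.

Using $\log u\le u-1$, we get
$\Psi_{m+1}-\Psi_m\le\sum_{j\in J}p_j^*\delta_{j,m}\le p_m(J)-p^*(J)\le M/T$.
Thus $\Psi_n\le M$, and taking singletons gives $\Pi_{j,n}\le\kappa+M/\pi$ for all $j$. Summing \eqref{taylor} over $j$ gives $\ip{p^*}{\Pi_n}\ge-C\rho_n$. Together with the upper bounds, this bounds each $\Pi_{j,n}$ from below.
\end{proof}

For a matrix $E$, let $\partial E$ be the vector of all differences $E_{ij}-E_{ij'}$ with $(i,j),(i,j')\in G$.

\begin{lemma}\label{bias}
In a nondegenerate market, each run satisfies $|\log\omega_{ij,n}|\le C(1+\rho_n)$ for $(i,j)\in G$. Moreover, for any random index $n\le T$,
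\[
\Big\|\E\sum_{m<n}\big(x(\omega_m)-x^*\big)\Big\|\le C\big(1+\E\rho_n+\|\E\,\partial E_n\|\big).
\]
\end{lemma}
\begin{proof}
Let $m_0\le n$ be the last index with $\omega_{ij,m_0}\ge b^*_{ij}/2$, or $0$ if there is none. By Lemma~\ref{eb}, every later index up to $n$ contributes at least $c$ to $\rho_n$. Each step changes $\log\omega_{ij}$ by at most $C$, which proves the first claim.

Let $Z=1+\E\rho_n+\|\E\,\partial E_n\|$. For $(i,j),(i,j')\in G$, equation \eqref{closed} gives
\[
\Pi_{j,n}-\Pi_{j',n}=E_{ij,n}-E_{ij',n}-\log(\omega_{ij,n}/\omega_{ij',n}).
\]
Hence the numbers $\E\Pi_{j,n}$, for $j$ in the item set $J$ of one tree of $G$, differ by at most $CZ$. The budgets in this tree sum to $p^*(J)$. So $|p_m(J)-p^*(J)|$ is at most the spending outside $G$, which is at most $C\Gamma(\omega_m)$. By \eqref{taylor}, $|\sum_{j\in J}p_j^*\E\Pi_{j,n}|\le CZ$. These two facts give $\|\E\Pi_n\|\le CZ$.

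Put $h=\E\sum_{m<n}(\omega_m-b^*)$. Then $\|p(h)\|\le CZ$ by \eqref{taylor}, so $\|h\|\le CZ$ by Lemma~\ref{eb}. The map $x(\cdot)$ has bounded second derivatives on the convex set $\{b\in K:p(b)\ge\pi\}$. Expand it at $b^*$. The linear terms contribute at most $C\|h\|$, and the remainders at most $C\,\E\sum_{m<n}\|\omega_m-b^*\|^2\le CZ$.
\end{proof}

\subsection{Objective Gaps}
\begin{lemma}\label{gaps}
We have $\E\rho_T^y\le Cr_T$ and $\E\rho_\nu^z\le C(r_T+\E S_\nu)$.
\end{lemma}
\begin{proof}
Summing Lemma~\ref{step} with $a=b^*$ gives
\begin{equation}\label{rhoy}
\rho_T^y\le C+\sum_{m=1}^T\|y_m-b^*\|\,\|\bar\xi_m\|.
\end{equation}
Now consider the run $z$. By \eqref{closed}, $z_m$ minimizes $\ip b{m\Delta-E_m+\Pi_m}+D(b,b^\circ)$ over $K$. Compare it with $b^*$, use $0\le D(\cdot,b^\circ)\le\log M$, and divide by $m$. This gives
\[
\ip{z_m}\Delta+\ip{p_m-p^*}{\delta_m}\le\frac{\log M}m+\ip{z_m-b^*}{\bar\zeta_m}+\ip{p_m-p^*}{\delta_m-\Pi_m/m}.
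\]
The left side equals $\Gamma(z_m)+D(p^*,p_m)\ge\Gamma(z_m)+\frac12\|p_m-p^*\|^2$. Therefore
\[
\Gamma(z_m)\le\frac{\log M}m+\|z_m-b^*\|\,\|\bar\zeta_m\|+\frac12\|\delta_m-\Pi_m/m\|^2.
\]
The usual updating formula for a sample variance (Welford's identity) reads
\[
\sum_{m=1}^n\frac m{m+1}\|\delta_m-\Pi_m/m\|^2=\min_{g\in\mathbb R^M}\sum_{m=0}^n\|\delta_m-g\|^2.
\]
Take $g=\log(q/p^*)$, where $q$ attains $S_n$. We have $q\ge\pi$, because the geometric means in \eqref{S} are at least $\pi$ and sum to at most one. Thus $\|\delta_m-g\|^2\le2\pi^{-2}D(q,p_m)$, and the minimum is at most $C(1+S_n)$. It follows that
\begin{equation}\label{rhoz}
\rho^z_\nu\le C(\log T+S_\nu)+\sum_{m=1}^\nu\|z_m-b^*\|\,\|\bar\zeta_m\|.
\end{equation}
In any market, the sums in \eqref{rhoy} and \eqref{rhoz} have expectation at most $C\sqrt T$ by \eqref{noise}. In a nondegenerate market, Lemma~\ref{eb} gives $\|b-b^*\|\,s\le\frac12\Gamma(b)+Cs^2$ for all $s\ge0$. Move the $\Gamma$ terms to the left. By \eqref{noise}, the remaining sums have expectation at most $C\log T$.
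\end{proof}

\subsection{Growth of the Accounts}
\begin{lemma}\label{contract}
In a nondegenerate market, there are a norm $|\cdot|$ on $V$ and constants $\gamma\in(0,1)$ and $\eta>0$ such that
\[
|\PR(b,w)-\PR(b',w')|\le\gamma|b-b'|+C\|w-w'\|
\]
whenever $b,b'\in K$ and $|b-b^*|,\ |b'-b^*|,\ \|w-\ell\|,\ \|w'-\ell\|\le\eta$.
\end{lemma}
\begin{proof}
The map $\PR$ is smooth near $(b^*,\ell)$, and $\PR(b^*,\ell)=b^*$. Let $\mathsf J:V\to V$ be its derivative in $b$ at this point. For $(i,j)\notin G$ we have $(\mathsf Jh)_{ij}=e^{-\Delta_{ij}}h_{ij}$. So an eigenvector with a nonzero entry outside $G$ has its eigenvalue in $(0,1)$.

The matrices in $V$ supported on $G$ form an invariant subspace, on which
\[
(\mathsf Jh)_{ij}=h_{ij}-b^*_{ij}\Big(\frac{p_j(h)}{p_j^*}-\sum_{j'}\frac{b^*_{ij'}}{B_i}\frac{p_{j'}(h)}{p^*_{j'}}\Big).
\]
For the inner product $(h,h')=\sum_{(i,j)\in G}h_{ij}h'_{ij}/b^*_{ij}$ on this subspace, we obtain
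\[
(\mathsf Jh,h')=(h,h')-\sum_jp_j(h)p_j(h')/p_j^*.
\]
Thus the restriction of $\mathsf J$ is self-adjoint. For $h'=h\ne0$, the last sum is positive by Lemma~\ref{eb}, and it is at most $(h,h)$ by the Cauchy--Schwarz inequality. The remaining eigenvalues therefore lie in $[0,1)$.

Since the spectral radius of $\mathsf J$ is below one, so is its operator norm for a suitable norm on $V$. Continuity of the derivative and the mean value inequality complete the proof.
\end{proof}

Let $A_{i,n}(q)$ be the account \eqref{account} after $n$ accepted blocks. It is defined for every $n$ through the run $y$:
\[
\tfrac12A_{i,n}(q)=\max_j\sum_{m=1}^n\Big[\ip{y_{i,m-1}/B_i-\mathbf 1_j}{\log q-\ell_i-\xi_{i,m}}+D(p_{m-1},q)\Big].
\]
At that point $q^{\rm last}=p_{n-1}$ and $q^{\rm avg}=\frac1n\sum_{m<n}p_m$. Let $A^{\rm last}$ and $A^{\rm avg}$ be the maxima of the corresponding accounts over all $i$ and $0\le n\le T$. Both are nonnegative.

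\begin{lemma}\label{accounts}
In every market, $\E A^{\rm avg}\le C\sqrt T$. In a nondegenerate market, $\E A^{\rm last}\le C\log T$.
\end{lemma}
\begin{proof}
All quantities refer to the run $y$.

\textbf{Average price.} Since $\log p_j^*-\ell_{ij}=\Delta_{ij}-\log\beta_i$ and $\Delta\ge0$,
\[
A_{i,n}(p^*)\le C\rho_T+2\max_j\sum_{m=1}^n\ip{\mathbf 1_j-y_{i,m-1}/B_i}{\xi_{i,m}}.
\]
The sums are martingales with bounded increments. By Doob's inequality, their maximum over $i$, $j$ and $n\le T$ has expectation at most $C\sqrt T$. The function $A_{i,n}$ is $Cn$-Lipschitz on $\{q\ge\pi\}$, and $n\|q^{\rm avg}-p^*\|\le C(\|\Pi_n\|+\rho_n)$ by \eqref{taylor}. Lemmas~\ref{allprices} and~\ref{gaps} and \eqref{noise} now give the first claim.

\textbf{Tracking.} Let the market be nondegenerate. Shrink $\eta$ so that two further properties hold whenever $|b-b^*|\le\eta$ and $\|w-\ell\|\le\eta$. First, $b_{ij}\ge b^*_{ij}/2$ on $G$. Second, each row of $\log p(b)-w$ attains its minimum on an edge of $G$. Choose $\eta'\in(0,\eta]$ with $C\eta'\le(1-\gamma)\eta$, where $C$ is the constant of Lemma~\ref{contract}.

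Let $\tau_0\ge1$ be the least index such that $\|\bar\xi_m\|\le\eta'$ for all $m\ge\tau_0$. Hoeffding's inequality gives $\E\tau_0\le C$. Let $\tau$ be the first $m\ge\tau_0$ with $|y_m-b^*|\le\eta$, or $\infty$ if there is none. Every $m\in[\tau_0,\tau)$ has $\Gamma(y_m)\ge c$, so
\begin{equation}\label{tau}
\E\min\{\tau,T\}\le\E\tau_0+C\,\E\rho_T\le C\log T.
\end{equation}
By Lemma~\ref{contract}, $|y_m-b^*|\le\eta$ for all $m\ge\tau$. Since $\|\bar\xi_{m+1}-\bar\xi_m\|\le C/m$, the steps $d_m=|y_m-y_{m-1}|$ satisfy $d_{m+1}\le\gamma d_m+C/m$ for $m>\tau$. Hence $d_n\le C(\gamma^{n-\tau}+1/n)$ for $n>\tau$. For such $n$, the same lemma gives $|y_{n-1}-b^*|\le d_n+\gamma|y_{n-1}-b^*|+C\|\bar\xi_n\|$. Consequently,
\begin{equation}\label{track}
nd_n\le C\tau,\qquad n\|p_{n-1}-p^*\|^2\le C(\tau+n\|\bar\xi_n\|^2)\qquad(n>\tau).
\end{equation}

\textbf{Last price.} Fix $1\le n\le T$, and put $q=p_{n-1}$ and $g=\log q-\ell-\bar\xi_n$. If $n\le\tau$, then $A_{i,n}(q)\le Cn\le C\min\{\tau,T\}$. If $n>\tau$, write
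\begin{align*}
\tfrac12A_{i,n}(q)={}&n\Big(\ip{b_i^*/B_i}{g_i}-\min_jg_{ij}\Big)\\
&+\frac1{B_i}\sum_{m=1}^n\ip{y_{i,m-1}-b_i^*}{\Delta_i+\log(q/p^*)-\xi_{i,m}}+\sum_{m=1}^nD(p_{m-1},q).
\end{align*}
By the choice of $\eta$, the first term involves only entries of $g$ on $G$. Up to a constant in each row, $g=-\log(y_n/y_{n-1})$, and both bid matrices are at least $b^*/2$ on $G$. So the first term is at most $Cnd_n$.

By Lemma~\ref{eb} and $D(p,q)\le\|p-q\|^2/\pi$, the other terms total at most
\[
C\big(\rho_T+n\|q-p^*\|^2+|W_{i,n}|\big),\qquad\text{where }W_{i,n}=\sum_{m=1}^n\ip{y_{i,m-1}-b_i^*}{\xi_{i,m}}.
\]
With \eqref{track}, this yields
\[
A^{\rm last}\le C\Big(\min\{\tau,T\}+\rho_T+\max_{n\le T}n\|\bar\xi_n\|^2+\max_{i,\,n\le T}|W_{i,n}|\Big).
\]
The first two terms have expectation at most $C\log T$ by \eqref{tau} and Lemma~\ref{gaps}. So does the third, by Hoeffding's inequality and a union bound. Finally, $W_{i,n}$ is a martingale, and Doob's inequality and Lemma~\ref{eb} give $\E\max_{n\le T}W_{i,n}^2\le C\,\E\rho_T\le C\log T$.
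\end{proof}

\begin{lemma}\label{budget}
We have $\E[S_\nu+\nu''+\rho_\nu^z]\le Cr_T$.
\end{lemma}
\begin{proof}
Let period $T$ lie in phase $k$. If $k\ge3$, then phases $k-2$ and $k-1$ ended with objections, one under each reference price. So in all cases $2^kL\le4L+4\min\{A^{\rm last},A^{\rm avg}\}$, and $\E2^k\le Cr_T$ by Lemma~\ref{accounts}. One responsive period raises the surplus by at most $\log(1/\pi)$, as one sees by keeping the previous minimizer in \eqref{S}. Hence $S_\nu\le3\cdot2^kL+C$. Also $\nu''\le2k$. Lemma~\ref{gaps} now bounds $\E\rho^z_\nu$.
\end{proof}

\subsection{Dependence of Bids on Current Values}
Let $\mu=\E v_t$ and $Q=\E\sum_{m=1}^\nu D(z_{m-1},z_m)$.
\begin{lemma}\label{cov}
We have $Q\le Cr_T$, and $\big|\E\sum_{t=1}^T\ip{v_{i,t}-\mu_i}{x_{i,t}}\big|\le Cr_T$ for every $i$.
\end{lemma}
\begin{proof}
Consider the run $z$ and put $\lambda=\log(z_m/z_{m-1})$. Up to a constant in each row, $\lambda=\zeta_m-\Delta-\delta_{m-1}$. Thus
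\[
D(z_{m-1},z_m)+D(b^*,z_{m-1})-D(b^*,z_m)=\ip{b^*-z_{m-1}}\lambda=\ip{z_{m-1}-b^*}{\Delta+\delta_{m-1}-\zeta_m}.
\]
The $\E_{m-1}$-expectation of the right side is $\Gamma(z_{m-1})+D(p^*,p_{m-1})\le C\Gamma(z_{m-1})$. So $Q\le C\,\E\rho_\nu+\E D(b^*,z_\nu)$. In a nondegenerate market, $D(b^*,z_\nu)\le C(1+\rho_\nu)$ by Lemma~\ref{bias}. In any market, $D(b^*,z_\nu)\le C(1+\|E_\nu\|+\|\Pi_\nu\|)$ by \eqref{closed}. Lemmas~\ref{allprices} and~\ref{budget} and \eqref{noise} give $Q\le Cr_T$.

Next, let $\tilde z=\PR(z_{m-1},\ell)$ and $X_{ijj'}=\zeta_{ij,m}-\zeta_{ij',m}$. We have $\tilde z\le Cz_{m-1}$ entrywise, and
\[
z_{ij,m}-\tilde z_{ij}=\frac{\sum_{j'}\tilde z_{ij}\tilde z_{ij'}(e^{\zeta_{ij,m}}-e^{\zeta_{ij',m}})}{\sum_{j'}\tilde z_{ij'}e^{\zeta_{ij',m}}}.
\]
Hence $\E_{m-1}\|z_m-\tilde z\|\le C\sum_{i,j,j'}z_{ij,m-1}z_{ij',m-1}\E|X_{ijj'}|$. On the other hand, $\lambda$ is bounded, so
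\[
D(z_{m-1},z_m)=\sum_{i,j}z_{ij,m-1}(e^{\lambda_{ij}}-1-\lambda_{ij})\ge c\sum_{i,j,j'}z_{ij,m-1}z_{ij',m-1}(\lambda_{ij}-\lambda_{ij'})^2.
\]
The conditional variance of $\lambda_{ij}-\lambda_{ij'}$ is $\E X_{ijj'}^2$. For each of the finitely many triples $(i,j,j')$, the numbers $\E|X_{ijj'}|$ and $\E X_{ijj'}^2$ are both zero or both positive. Therefore $\E|X_{ijj'}|\le C\,\E X_{ijj'}^2$, and
\[
\E_{m-1}\|z_m-\tilde z\|\le C\,\E_{m-1}D(z_{m-1},z_m).
\]
The matrix $\tilde z$ does not depend on $\zeta_m$, and $x(\cdot)$ is Lipschitz where prices are at least $\pi$. So
\[
\big|\E_{m-1}\ip{e^{\ell_i+\zeta_{i,m}}-\mu_i}{x_i(z_m)}\big|
=\big|\E_{m-1}\ip{e^{\ell_i+\zeta_{i,m}}-\mu_i}{x_i(z_m)-x_i(\tilde z)}\big|
\le C\,\E_{m-1}D(z_{m-1},z_m).
\]
Responsive periods thus contribute at most $CQ$ to the second quantity in the lemma. Other periods contribute zero, because their bids are determined by earlier values.
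\end{proof}

\subsection{Proof of Theorem~\ref{main} and Corollary~\ref{cor}}
\textbf{Fairness regret.} The bound on $\F$ follows from Theorem~\ref{adv}, whose proof does not use this appendix. Since $\sum_t\Gamma(b_t)\le\rho_\nu^z+2\rho_T^y+C\nu''$, Lemmas~\ref{gaps} and~\ref{budget} bound $\overline\F$. Pinsker's inequality then gives the first part of the corollary.

By Lemma~\ref{cov}, the remaining claims follow once we find an equilibrium allocation $x^*$ with
\begin{equation}\label{goal}
\Big\|\E\sum_{t=1}^T(x_t-x^*)\Big\|\le Cr_T.
\end{equation}
For every equilibrium allocation $x^*$,
\begin{equation}\label{split}
\sum_{t=1}^T(x_t-x^*)=\sum_{m<\nu}(x(z_m)-x^*)+2\sum_{m<\nu'}(x(y_m)-x^*)+\mathcal O(1+\nu'').
\end{equation}

\textbf{Individual regret in nondegenerate markets.} Apply Lemma~\ref{bias} to both sums in \eqref{split}. Optional stopping gives $\E E_\nu^z=0$. By Lemmas~\ref{gaps} and~\ref{budget}, it remains to show that $\|\E\,\partial E^y_{\nu'}\|\le C\log T$. If $\partial\zeta_1=0$ almost surely, then $\partial E^y_{\nu'}=0$ almost surely, and we are done.

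Otherwise, $X=\zeta_{ij,1}-\zeta_{ij',1}$ is nonconstant for some $(i,j),(i,j')\in G$. Its support contains two points, so there is $c>0$ with $\Pr(|X-s|\ge c)\ge c$ for all real $s$. Conditionally on the past,
\[
\log(z_{ij,m}/z_{ij',m})-\log(b^*_{ij}/b^*_{ij'})
\]
is distributed as a translate of $X$. When its absolute value is at least $c$, the matrix $z_m$ lies outside a fixed neighborhood of $b^*$. By Lemma~\ref{eb}, $\E_{m-1}\Gamma(z_m)$ is therefore at least a positive constant. Hence $\E\nu\le C\,\E\rho_\nu^z\le C\log T$. The sequence $E^y_n$ has bounded increments and has mean zero at the deterministic index $\lfloor T/2\rfloor$. So
\[
\|\E E^y_{\nu'}\|\le C\,\E\big[\lfloor T/2\rfloor-\nu'\big]\le C\,\E[\nu+\nu'']\le C\log T,
\]
which proves \eqref{goal}.

\textbf{Individual regret in degenerate markets.} Let $v=e^\ell$. For either run, put $U_{i,m}=\ip{e^{\ell_i+\epsilon_{i,m}}}{x_i(\omega_{m-1})}$. The update reads
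\begin{equation}\label{U}
\log U_{i,m}=\log\frac{B_iv_{ij}}{p_{j,m-1}}+\epsilon_{ij,m}-\log\frac{\omega_{ij,m}}{\omega_{ij,m-1}}\qquad\text{for every }j.
\end{equation}
Choose $j$ with $(i,j)\in G$ and sum over $m$. Since $\omega_{ij,n}\le M\omega_{ij,0}$,
\[
\sum_{m=1}^n\log(U_{i,m}/u_i^*)\ge-\|E_n\|-\|\Pi_n\|-\log M.
\]
Take $n=\nu$ for $z$ and $n=\nu'$ for $y$. By Lemmas~\ref{allprices}, \ref{gaps} and~\ref{budget} and \eqref{noise}, the right side has expectation at least $-C\sqrt T$.

For the run $y$, we have $\log\ip{v_i}{x_i(y_{m-1})}\ge\log U_{i,m}-\|\bar\xi_m\|$. For the run $z$, average \eqref{U} over $j$ with weights $z_{ij,m-1}/B_i$ and apply Jensen's inequality. This gives
\[
\log\ip{v_i}{x_i(z_{m-1})}\ge\log U_{i,m}-\frac{\ip{z_{i,m-1}}{\zeta_{i,m}}+D(z_{m-1},z_m)}{B_i},
\]
because every row contributes a nonnegative amount to $D(z_{m-1},z_m)$. The subtracted terms have expected totals at most $C\sqrt T$ and $Q/B_i$, respectively. Now use $u-u_i^*\ge u_i^*\log(u/u_i^*)$, \eqref{split} and Lemma~\ref{cov}. The matrix $\bar x=\frac1T\sum_t\E x_t$ then satisfies
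\[
\ip{v_i}{\bar x_i}\ge u_i^*-C/\sqrt T\qquad\text{for all }i.
\]

Consider the nonempty polyhedron
\[
X^*=\Big\{x\ge0:\ \sum_ix_{ij}\le1\text{ for all }j,\quad\ip{v_i}{x_i}\ge u_i^*\text{ for all }i\Big\}.
\]
Its points satisfy $B_i\le\ip{v_i}{x_i}/\beta_i\le\ip{p^*}{x_i}$. Summing over $i$ forces equality throughout and forces every item to be sold. So all points of $X^*$ are equilibrium allocations. Hoffman's bound \cite{Hof} states that, for a nonempty polyhedron $\{x:\mathsf Ax\le\mathsf c\}$, the distance of any point $x$ to it is at most $C_{\mathsf A}\|(\mathsf Ax-\mathsf c)_+\|$, where $C_{\mathsf A}$ depends only on $\mathsf A$. Hence $\bar x$ lies within $C/\sqrt T$ of $X^*$, which proves \eqref{goal}. \qed

\section{Proofs in Section~\ref{secadv}}\label{appD}
\subsection{Proof of Theorem~\ref{adv}}
Fix $a\in K$. By Lemma~\ref{surplus}, the responsive periods contribute at most $\log\min\{M,N\}-S$ to the regret against $a$, where $S\ge0$ is the final surplus. It suffices to show that the blocks contribute at most $S$, and we may assume that some block was started.

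Any single period contributes at most $L$, because $\ip{a-b_t}{\ell_t}\le\Lambda$ and $\sum_jp_j\log p_j\in[-\log M,0]$. Moreover, by \eqref{phi} and \eqref{account}, at any moment and for any reference price $q$,
\[
\sum_{t\in\mathcal C}\big[\varphi(b_t,\ell_t)-\varphi(a,\ell_t)\big]
\le\sum_{t\in\mathcal C}\big[\ip{b_t-a}{\log q-\ell_t}+D(p_t,q)\big]\le\sum_iB_iA_i(q).
\]
Let $k$ be the last phase in which a block was started. Then $S\ge3\cdot2^kL$. Nobody objected at the start of the last accepted block, if there is one, so all earlier accepted blocks together contribute at most $2^kL$. That block, complete or not, contributes at most $2L$. There are at most $k$ rejected blocks. The total is at most $2^kL+2(k+1)L\le3\cdot2^kL\le S$. \qed

\subsection{Proof of Proposition~\ref{dim}}
Give each buyer one favorite item of value $\sqrt M$, and let her other values be 1. Let $f_{ij}$ be the fraction of her budget that buyer $i$ bids on item $j$ in period 1 when $j$ is her favorite. By admissibility, it does not depend on the other buyers' values.

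Suppose that the average of all $f_{ij}$ is at most $\frac12$. Then, for some assignment of distinct favorites, at most half of the money is bid on favorites. Here $p^*$ is uniform and $\Delta_{ij}=\frac12\log M$ on the other items, so $\Gamma(b_1)\ge\frac14\log M$.

Otherwise, some item $j$ has $p_{j,1}\ge\frac12$ when it is everyone's favorite. Here $p_j^*\le M^{-1/2}$, so $\Gamma(b_1)\ge D(p_1,p^*)\ge p_{j,1}\log(1/p_j^*)-\log2\ge\frac14\log M-\log2$. \qed

\section{Proofs in Section~\ref{seclow}}\label{appE}
\subsection{Proof of Lemma~\ref{pay}}
Fix a period and drop its index. Put $d=p_1-p_1^*$, $\sigma=(p_2^*/p_1^*)^2\le1$ and $\lambda=1-\sigma/10$, and define
\[
Y=20+s-(u_1+\lambda u_2+u_3).
\]
If both prices are positive, then
\[
Y=x_{11}+\sigma x_{22}+9x_{12}+(10+s-\lambda)x_{21}.
\]
At $x^*$ this equals $Y^*=1/(3(p_1^*)^2)\le\frac43$. Put $t_j=2p_j^*-p_j+d^2\le2$, so that
\[
(p_j^*)^2/p_j=2p_j^*-p_j+d^2/p_j\ge t_j.
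\]
Using $x_{ij}\ge b_{ij}$ and $9(p_1^*)^2\ge2$, we get
\[
(p_1^*)^2Y\ge b_{11}t_1+b_{22}t_2+2(b_{12}+b_{21})\ge\frac{t_1+t_2}3=\frac{1+2d^2}3.
\]
Hence $Y-Y^*\ge\frac23d^2$. If a price is zero, then $Y\ge10$ and the same inequality holds. Summing over periods gives
\[
\R_1+\lambda\R_2+\R_3\ge\frac23\sum_t\E(p_{1,t}-p_1^*)^2.
\]
The weights are positive and sum to at most 3, which proves the bound on $\max_i\R_i$. The bound on $\overline\F$ follows from $\Gamma(b)\ge D(p,p^*)\ge2d^2$. \qed

\subsection{Proof of Theorem~\ref{lower}}
We use Le Cam's two-point method. Let $m_t(\theta)=\E_\theta(p_{1,t}-p_1^*(\theta))^2$ and $h_t=1/(4\sqrt t)$, and take $\theta\in[\frac14,\frac12]$. The laws of $(s_1,\dots,s_t)$ under $\theta+h_t$ and $\theta$ have divergence at most $th_t^2/(\theta(1-\theta))\le\frac13$. By Pinsker's inequality, their total variation distance is at most $\frac12$.

The derivative of $p_1^*(\theta)$ is $p_1^*p_2^*\log1.1\ge1/50$. So the squared distances from any number to the two equilibrium prices sum to at least $\frac12(h_t/50)^2$. Integrating against the minimum of the two laws gives
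\[
m_t(\theta)+m_t(\theta+h_t)\ge\tfrac14(h_t/50)^2=:c_0/t.
\]
The same inequality holds for $\tilde m_t=\min\{m_t,c_0/t\}$. Integrating it over $\theta\in[\frac14,\frac12]$ gives $\int_{1/4}^{3/4}\tilde m_t\ge c_0/(8t)$. Thus $f_T=\sum_{t\le T}\tilde m_t/\log T$ has average at least $c_0/4$ over $[\frac14,\frac34]$, and Lemma~\ref{pay} gives the first claim.

The functions $f_T$ are uniformly bounded. If the strategy does not depend on $T$, the reverse Fatou lemma therefore gives a $\theta$ with $\limsup_Tf_T(\theta)\ge c_0/4$. This proves the second claim. \qed

\subsection{Proof of Proposition~\ref{linear}}
Let $f_i$ be the fraction of buyer $i$'s budget that is bid on item 1. Each update multiplies $f_i/(1-f_i)$ by $v_{i1,t}/v_{i2,t}$ and by a factor common to all buyers. Hence $f_2\le f_3\le f_1$ at all times.

Fix $t\ge2$ and the past. Suppose that the outcome $s_t=0$ gives $|p_{1,t}-p_1^*|\le\frac1{20}$. Then both prices are at least $\frac5{12}$. Since $p_{1,t}\le\frac13+\frac23f_3$ and $p_{2,t}\le\frac13+\frac23(1-f_3)$, this outcome has $f_3\in[\frac18,\frac78]$. Changing $s_t$ to 1 raises $f_1$, leaves $f_2$ unchanged, and raises $f_3$ by $f_3(1-f_3)/(10+f_3)\ge7/704$. So it raises $p_{1,t}$ by more than $1/400$.

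In every case, therefore, one of the two outcomes has $|p_{1,t}-p_1^*|\ge1/800$. Hence $\E(p_{1,t}-p_1^*)^2\ge\frac12\cdot800^{-2}$ for all $t\ge2$, and Lemma~\ref{pay} applies. \qed

\subsection{Proof of Proposition~\ref{nonuniform}}
Both buyers always value item 2 at 1. Under $P_0$, they have a common value for item 1, equal to $\frac12$ or $2$ with equal probability. The expected total utility is then at most $9T/4$, so some buyer $i$ expects at most $9T/8$.

Let $\alpha=1/(48T)$. Under $P_1$, each period follows $P_0$ with probability $1-\alpha$. Otherwise, item 1 is worth 2 to buyer $i$ and $\frac12$ to the other buyer. This market is nondegenerate, it has $p^*=(\frac12,\frac12)$, and $x^*$ gives item 1 to buyer $i$. Her benchmark utility is at least $5T/4$.

The two laws of the whole input are within total variation distance $\alpha T$, and her total utility lies in $[0,3T]$. So under $P_1$ she expects at most $9T/8+3\alpha T^2=19T/16$. Thus $\R_i\ge T/16$. \qed

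\end{document}
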